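# CONSISTENCY AND RATES FOR THE LEAST SQUARES ESTIMATOR UNDER ARBITRARY DEPENDENCE

Claude

*Autonomous unpublished manuscript*

For regression with i.i.d. errors, van de Geer and Wegkamp showed that least squares is consistent at every noise level if and only if the local entropy of the class is $o(n)$. We obtain the necessary and sufficient condition for errors with arbitrary dependence. The entropy condition is sufficient for all classes exactly when the errors can be approximated in mean square by sub-Gaussian vectors. In that case it is also necessary, apart from directions in which the errors have no variance. For stationary errors the criterion is explicit and involves no mixing assumption. We also prove, up to a logarithm, a converse of the classical rate theorem for arbitrary classes and dependent sub-Gaussian errors. The main tool is a Sudakov-type lower bound for every centered square integrable random vector.

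*Key words and phrases.* Consistency, dependent errors, entropy, least squares, Pinsker σ-field, rates of convergence, Sudakov minoration.

## 1. Introduction

Suppose that we observe
$$Y_i=g_0(x_i)+\sigma\varepsilon_i,\qquad i=1,\dots,n,$$
where the design is fixed and $g_0$ belongs to a known class $\mathscr G$. We identify a function with the vector of its values at the design points. Write $u\cdot v$ and $|u|$ for the Euclidean inner product and norm, and put
$$\langle u,v\rangle=\frac{u\cdot v}{n},\qquad \|u\|=\frac{|u|}{\sqrt n},\qquad h_S(x)=\sup_{t\in S}\langle x,t\rangle .$$
We take $\mathscr G$ to be closed in $\mathbb R^n$. The least squares estimator $\hat g$ is any measurable minimizer of $\|Y-g\|$ over $\mathscr G$.

The design, the class, $g_0$ and the law of $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)$ may all depend on $n$, and we suppress this index. A *model* is a sequence of pairs $(\mathscr G,g_0)$. We call $\hat g$ *consistent* if $\|\hat g-g_0\|\to0$ in probability for every $\sigma>0$. The only standing assumption on the errors is
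$$\mathbb E\varepsilon=0,\qquad \mathbb E\|\varepsilon\|^2\le1,\qquad \|\varepsilon\|^2\text{ is uniformly integrable in }n. \tag{1.1}$$
It holds whenever the $\varepsilon_i$ have one fixed marginal law with mean 0 and variance 1, whatever their joint law.

**DEFINITION 1.1.** Let $H(\delta,S)$ be the logarithm of the least number of $\|\cdot\|$-balls of radius $\delta$ that cover $S$. A sequence of sets $S\subset\mathbb R^n$, uniformly bounded in $\|\cdot\|$, is *thin* if $H(\delta,S)=o(n)$ for every $\delta>0$.

Subsets and sums of thin sets are thin. So are their images under matrices of uniformly bounded operator norm.

**DEFINITION 1.2.** A random vector $W$ is *$L$-sub-Gaussian* if $\mathbb Ee^{u\cdot W}\le e^{L^2|u|^2/2}$ for all $u$. A sequence of random vectors $\xi$ is *nearly sub-Gaussian* if for every $\eta>0$ there is an $L$ such that, for all large $n$, some $L$-sub-Gaussian $W$ satisfies $\mathbb E\|\xi-W\|^2\le\eta^2$. The probability space may be enlarged to carry $W$.

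**DEFINITION 1.3.** A sequence of random vectors $\zeta$ is *compressible* if there are nonrandom finite sets $F$ with $\log|F|=o(n)$ and $\min_{y\in F}\|\zeta-y\|\to0$ in probability.

Let $T(R)=\{g-g_0:g\in\mathscr G,\ \|g-g_0\|\le R\}$, and consider the condition
$$T(R)\text{ is thin for every }R>0. \tag{E}$$
Building on van de Geer (1987), van de Geer and Wegkamp (1996) proved that for i.i.d. errors without atoms, (E) is equivalent to strong consistency for all real $\sigma$. Their proof of necessity symmetrizes the errors one at a time, and so depends on independence.

Later necessity results also concern independent errors. Chatterjee (2014) determined the risk for convex classes and Gaussian errors. McGoff and Nobel (2020) related zero entropy to zero mean width for dynamical models. For dependent data there are sufficient conditions based on mixing or martingale structure [Ziemann and Tu (2022), Deb and Mukherjee (2024)], or on an i.i.d. design [Han and Wellner (2019)]. Lower bounds for suprema with dependent coordinates are available under regularity of the joint density [Bednorz (2026), Pathak and Zhivotovskiy (2026b)]. Closest in spirit to our argument are Bourgain and Lewko (2017), who derive lower bounds for orthonormal systems from sub-Gaussian upper bounds. We know of no earlier description of the errors for which entropy governs least squares.

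Section 2 contains a lower bound that needs neither independence nor a density. In Section 3 we characterize consistency for all errors satisfying (1.1), and determine when (E) is sufficient and when it is necessary. Section 4 makes the answer explicit for stationary errors. Section 5 treats rates.

Throughout, $\gamma$, with or without an index, is standard normal in $\mathbb R^n$, and $c$ denotes numerical constants. Projections are orthogonal. For a positive semidefinite $\Sigma$, the matrix $\Sigma\wedge I$ is obtained by truncating its eigenvalues at 1. We use Sudakov's inequality and its finite-dimensional converse [Vershynin (2018), Theorems 7.4.1 and 8.1.13]:
$$c^{-1}\sup_{\delta>0}\delta\sqrt{H(\delta,S)}\ \le\ \sqrt n\,\mathbb Eh_S(\gamma)\ \le\ c\log(2n)\sup_{\delta>0}\delta\sqrt{H(\delta,S)}. \tag{1.2}$$

## 2. A lower bound for arbitrary errors

The first reduction is that of van de Geer and Wegkamp.

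**LEMMA 2.1.** *The estimator is consistent if and only if $\mathbb Eh_{T(R)}(\varepsilon)\to0$ for every $R$.*

PROOF. The vector $\hat t=\hat g-g_0$ maximizes $2\sigma\langle\varepsilon,t\rangle-\|t\|^2$ over $\mathscr G-g_0$. Comparison with $t=0$ gives $\|\hat t\|\le2\sigma\|\varepsilon\|$ and
$$\|\hat t\|^2\le2\sigma h_{T(R)}(\varepsilon)\quad\text{whenever }\|\hat t\|\le R. \tag{2.1}$$
Comparison with $t\in T(R)$ gives
$$0\le h_{T(R)}(\varepsilon)\le R^2/(2\sigma)+\|\varepsilon\|\,\|\hat t\|. \tag{2.2}$$
Since $R$ and $\sigma$ are arbitrary, consistency is equivalent to $h_{T(R)}(\varepsilon)\to0$ in probability for all $R$. These variables are bounded in $L^2$, so this is equivalent to convergence in mean. □

We therefore need to bound $\mathbb Eh_S(X)$ from below for a general random vector $X$. For $\lambda>0$ and $\gamma_0$ independent of $X$, put
$$Z=\lambda X+\gamma_0,\qquad m=\mathbb E(X\mid Z),\qquad M_\lambda=\mathbb E(X-m)(X-m)^\top. \tag{2.3}$$
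Decomposing a law by means of such an observation is the idea of stochastic localization; see Eldan (2020) and El Alaoui and Montanari (2022).

**THEOREM 2.1.** *Let $\mathbb EX=0$ and $\mathbb E\|X\|^2\le1$. Let $S$ be compact, with $0\in S$ and $\|t\|\le R$ on $S$. Then, for all $\lambda,\delta>0$,*
$$\frac{H(\delta,M_\lambda S)}{n}\le\frac{cR}{\lambda^2\delta^2}\,\mathbb Eh_S(X). \tag{2.4}$$
*Moreover, let $\gamma$ be coupled with $X$ in any way, and put $C=\mathbb EX\gamma^\top$ and $w=\mathbb Eh_S(C\gamma)$. Then*
$$w^2\le4R\,\mathbb Eh_S(X), \tag{2.5}$$
$$w\le2d\Big(\max_\pm\mathbb Eh_S(\pm X)+2^{-d}R\Big),\qquad d=1,2,\dots. \tag{2.6}$$

PROOF. *Extracting the linear term.* This step adapts the proof of Pisier's bound on the $K$-convexity constant [Pisier (1989), Chapter 2]. Choose a measurable $\psi:\mathbb R^n\to S$ with $\langle Cz,\psi(z)\rangle=h_S(Cz)$. For $\gamma'$ independent of $(X,\gamma)$, define
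$$p(\rho)=\mathbb E\big\langle X,\psi\big(\rho\gamma+\sqrt{1-\rho^2}\,\gamma'\big)\big\rangle,\qquad|\rho|\le1 .$$
Since $\psi$ takes values in $S$,
$$-\mathbb Eh_S(-X)\le p(\rho)\le\mathbb Eh_S(X).$$

Let $X_k$ and $\psi_k$ be the components of degree $k$ in the Hermite expansions of $\mathbb E(X\mid\gamma)$ and $\psi(\gamma)$. Then $X_0=0$ and $X_1=C\gamma$. By Mehler's formula,
$$p(\rho)=\sum_{k\ge1}a_k\rho^k,\qquad a_k=\mathbb E\langle X_k,\psi_k\rangle .$$
Here $a_1=\mathbb E\langle C\gamma,\psi(\gamma)\rangle=w$, and $\sum|a_k|\le R$ by Cauchy–Schwarz. Thus $\mathbb Eh_S(X)\ge w\rho-R\rho^2$, and the choice $\rho=w/(2R)$ gives (2.5).

On $[-\frac12,\frac12]$, the polynomial $\sum_{k\le d}a_k\rho^k$ is bounded in absolute value by the bracket in (2.6). By Bernstein's inequality for polynomials, its derivative at 0 is at most $2d$ times that bound. This proves (2.6).

*A coupling that always exists.* Given $Z$, draw $X'$ from the conditional law of $X$, conditionally independently of $X$. The pairs $(X',Z)$ and $(X,Z)$ have the same law, so $\gamma=Z-\lambda X'$ is standard normal. Furthermore,
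$$\mathbb EX\gamma^\top=\lambda\mathbb EXX^\top-\lambda\mathbb Emm^\top=\lambda M_\lambda .$$
For this coupling $w=\lambda\,\mathbb Eh_{M_\lambda S}(\gamma)$, and (2.4) follows from (2.5) and (1.2). □

We need three further properties of the observation $Z$.

**LEMMA 2.2.** *Let $\mathbb E\|X\|^2\le1$, and use the notation* (2.3).

(a) *The vector $X-m$ is $(2/\lambda)$-sub-Gaussian.*

(b) *If $W$ is $L$-sub-Gaussian and $(X,W)$ is independent of $\gamma_0$, then $\mathbb E\|\mathbb E(W\mid Z)\|^2\le L^2\lambda^2$.*

(c) *There is a subset $F\ni0$ of the unit ball with $|F|\le ne^{n\lambda}+2$ and*
$$\mathbb E\|m\|\le\mathbb Eh_F(X)+(\lambda+n^{-1/2})^{1/2}.$$

PROOF. (a) We have $\lambda(X-m)=\mathbb E(\gamma_0\mid Z)-\gamma_0$. The Cauchy–Schwarz and Jensen inequalities give $\mathbb Ee^{u\cdot(X-m)}\le e^{2|u|^2/\lambda^2}$.

(b) The Kullback–Leibler divergence of the law of $(X,W,Z)$ from that of $(X,W,\gamma_0)$ is at most $n\lambda^2/2$. For any measurable $u$,
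$$\mathbb E\exp\{u(\gamma_0)\cdot W-L^2|u(\gamma_0)|^2/2\}\le1 .$$
The variational formula for the divergence therefore yields
$$\mathbb E\{u(Z)\cdot W-L^2|u(Z)|^2/2\}\le n\lambda^2/2 .$$
Take $u(Z)=L^{-2}\mathbb E(W\mid Z)$.

(c) Let $u(Z)=m/\|m\|$, with $0/0=0$, so that $\mathbb E\langle X,u(Z)\rangle=\mathbb E\|m\|$. Take $N=\lceil ne^{n\lambda}\rceil$ further independent vectors $\gamma_1,\dots,\gamma_N$, and consider
$$\mathcal E=\Big\{\langle X,u(Z)\rangle>\max_{1\le j\le N}\langle X,u(\gamma_j)\rangle\Big\}.$$
Condition on $X=x$. If $Z$ were standard normal, $\mathcal E$ would have probability at most $1/N$, by exchangeability. The likelihood ratio of $Z$ against the standard normal law has second moment $e^{n\lambda^2\|x\|^2}$. By Cauchy–Schwarz, $\mathbb P(\mathcal E\mid X=x)\le n^{-1/2}$ when $\|x\|^2\le1/\lambda$.

Hence $\mathbb P(\mathcal E)\le\lambda+n^{-1/2}$. Fix values of $\gamma_1,\dots,\gamma_N$ for which this bound holds, and let $F=\{0,u(\gamma_1),\dots,u(\gamma_N)\}$. Then
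$$\langle X,u(Z)\rangle\le h_F(X)+\|X\|1_{\mathcal E},$$
and it remains to take expectations. □

## 3. Main result

A *splitting* of the errors is a decomposition $\varepsilon=\zeta+\xi$ in which $\zeta=\mathbb E(\varepsilon\mid\mathscr A)$ for some σ-fields $\mathscr A$, the part $\zeta$ is compressible, and the part $\xi$ is nearly sub-Gaussian.

**THEOREM 3.1.** *Assume* (1.1). *Every subsequence has a further subsequence along which the errors have a splitting. For any splitting, with $\Sigma=\mathbb E\xi\xi^\top$, the following hold.*

(i) *In any model, $\hat g$ is consistent if and only if, for every $R>0$,*
$$(\Sigma\wedge I)\,T(R)\text{ is thin} \tag{3.1}$$
*and*
$$h_{T(R)}(\zeta)\to0\text{ in probability.} \tag{3.2}$$

(ii) *Condition* (E) *is sufficient for consistency in every model if and only if $\mathbb E\|\zeta\|^2\to0$.*

(iii) *Condition* (E) *is necessary for consistency in every model if and only if every sequence of projections $P$ with $\operatorname{tr}(P\Sigma)=o(n)$ has rank $o(n)$.*

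Consistency can be checked along subsequences, so the theorem covers all errors satisfying (1.1). We prepare for the proof with two lemmas.

**LEMMA 3.1.** *Let $\xi$ satisfy* (1.1). *Then $\xi$ is nearly sub-Gaussian if and only if $\mathbb Eh_S(\xi)\to0$ for every thin $S$ containing $0$.*

PROOF. Let $S$ lie in the ball of radius $R$, and let $F$ be the set of centers of a minimal $\delta$-cover. We may take $F$ in the same ball. For $W$ as in Definition 1.2,
$$h_S(\xi)\le\delta\|\xi\|+R\|\xi-W\|+h_F(W), \tag{3.3}$$
and $\mathbb Eh_F(W)\le LR(2\log|F|/n)^{1/2}\to0$. Since $\delta$ and $\eta$ are arbitrary, $\mathbb Eh_S(\xi)\to0$.

Suppose now that $\xi$ is not nearly sub-Gaussian, and take $X=\xi$ in (2.3). By Lemma 2.2(a), there are a subsequence and numbers $\lambda_n\to0$ along which $\mathbb E\|m\|^2$ stays away from 0. The variables $\|m\|^2\le\mathbb E(\|\xi\|^2\mid Z)$ are uniformly integrable, so $\mathbb E\|m\|$ also stays away from 0. Let $S$ be the set from Lemma 2.2(c) along the subsequence, and $\{0\}$ elsewhere. Then $S$ is thin and $\mathbb Eh_S(\xi)\not\to0$. □

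**LEMMA 3.2.** *Let $\Sigma$ be positive semidefinite, and let $S$ lie in the ball of radius $R$. Then $(\Sigma\wedge I)S$ is thin if and only if, for every $\eta>0$, there are projections $Q$ such that $(I-Q)S$ is thin and $\limsup\operatorname{tr}(Q\Sigma)/n\le\eta$.*

PROOF. Put $A=\Sigma\wedge I$. Suppose that $AS$ is thin and $\eta<1$. Let $Q$ be the spectral projection of $\Sigma$ for $[0,\eta]$. Then $\operatorname{tr}(Q\Sigma)\le\eta n$. Also $I-Q=DA$ for a matrix $D$ of norm at most $1/\eta$, so $(I-Q)S$ is thin.

Conversely, $AS\subset A(I-Q)S+AQS$, and the first summand is thin. Since $A^2\le\Sigma$,
$$\mathbb Eh_{AQS}(\gamma)\le R\,\mathbb E\|QA\gamma\|\le R(\operatorname{tr}(Q\Sigma)/n)^{1/2}.$$
By (1.2), $\limsup H(2\delta,AS)/n\le cR^2\eta/\delta^2$. Let $\eta\to0$. □

PROOF OF THEOREM 3.1.

*Existence of a splitting.* We use an energy increment argument, as in Tao (2007). Let $V_n(j)$ be the supremum of $\mathbb E\|\mathbb E(\varepsilon\mid\mathscr A)\|^2$ over finite σ-fields with at most $e^{n/j}$ atoms. Pass to a subsequence along which $V_n(j)\to v_j$ for every $j$. The $v_j$ decrease to a limit $v$. Letting $j$ grow slowly with $n$, we find σ-fields $\mathscr A$ with $e^{o(n)}$ atoms such that $\zeta=\mathbb E(\varepsilon\mid\mathscr A)$ satisfies $\mathbb E\|\zeta\|^2\to v$. This $\zeta$ is compressible, and $\xi=\varepsilon-\zeta$ satisfies (1.1).

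Let $F$ lie in the ball of radius $R$, with $\log|F|=o(n)$. Let $y^*$ maximize $\langle\xi,y\rangle$ over $F$, and let $\mathscr A'$ be generated by $\mathscr A$ and $y^*$. Then
$$\mathbb Eh_F(\xi)=\mathbb E\langle\mathbb E(\xi\mid\mathscr A'),y^*\rangle\le R\big(\mathbb E\|\mathbb E(\varepsilon\mid\mathscr A')\|^2-\mathbb E\|\zeta\|^2\big)^{1/2}.$$
Since $\mathscr A'$ has $e^{o(n)}$ atoms, the upper limit of the right side is at most $R(v_j-v)^{1/2}$ for every $j$, and hence is 0. Taking for $F$ the centers of a $\delta$-cover shows that $\mathbb Eh_S(\xi)\to0$ for every thin $S\ni0$. By Lemma 3.1, $\xi$ is nearly sub-Gaussian.

From now on the splitting is arbitrary, and we write $T=T(R)$. Note that $\mathbb E\xi\zeta^\top=0$, and that both parts satisfy (1.1).

*Part* (i), *sufficiency.* Take $Q$ from Lemma 3.2. Then
$$\mathbb Eh_T(\varepsilon)\le\mathbb Eh_T(\zeta)+\mathbb Eh_{(I-Q)T}(\xi)+R(\operatorname{tr}(Q\Sigma)/n)^{1/2}.$$
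The first term tends to 0 by (3.2), and the second by Lemma 3.1. The third has upper limit at most $R\sqrt\eta$. Lemma 2.1 gives consistency.

*Part* (i), *necessity.* By Lemma 2.1, $\mathbb Eh_T(\varepsilon)\to0$. Jensen's inequality gives $\mathbb Eh_T(\zeta)\le\mathbb Eh_T(\varepsilon)$, which proves (3.2).

Fix $\eta>0$, take $L$ and $W$ for $\xi$ as in Definition 1.2, and put $\lambda=\eta/L$. Use (2.3) with $X=\varepsilon$ and with $\gamma_0$ independent of $(\varepsilon,\xi,W)$. By (2.4), $H(\delta,M_\lambda T)=o(n)$ for all $\delta$.

Let $Q$ be the spectral projection of $M_\lambda$ for $[0,\eta^2]$. Then $I-Q=DM_\lambda$ with $D$ of norm at most $\eta^{-2}$, so $(I-Q)T$ is thin. Moreover, $\mathbb E\|Q(\varepsilon-m)\|^2\le\eta^2$. Since $\xi$ and $\zeta$ are uncorrelated,
$$\begin{aligned}
\frac{\operatorname{tr}(Q\Sigma)}n&=\mathbb E\langle\xi,Q\varepsilon\rangle\\
&=\mathbb E\langle\xi,Q(\varepsilon-m)\rangle+\mathbb E\langle\xi-W,Qm\rangle+\mathbb E\langle\mathbb E(W\mid Z),Qm\rangle\\
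&\le\eta+\eta+L\lambda=3\eta .
\end{aligned}$$
The last line uses Cauchy–Schwarz and Lemma 2.2(b). Now (3.1) follows from Lemma 3.2.

*Part* (ii). If $\mathbb E\|\zeta\|^2\to0$, then (E) implies (3.1) and (3.2).

Conversely, take $F$ from Definition 1.3 and put $\Delta=\min_{y\in F}\|\zeta-y\|$. The model
$$g_0=0,\qquad\mathscr G=\{0\}\cup\{y/\|y\|:y\in F,\ y\ne0\}$$
satisfies (E), and $h_{\mathscr G}(\zeta)\ge\|\zeta\|-2\Delta$. If $\hat g$ is consistent in this model, (3.2) gives $\|\zeta\|\to0$ in probability. Uniform integrability then gives $\mathbb E\|\zeta\|^2\to0$.

*Part* (iii). Assume the condition on projections, and let $Q_\tau$ be the spectral projection of $\Sigma$ for $[0,\tau]$. Then
$$\lim_{\tau\to0}\limsup_{n}\ \operatorname{rank}(Q_\tau)/n=0,$$
since otherwise a diagonal sequence would violate the condition. If $\hat g$ is consistent, $(I-Q_\tau)T$ is thin by (3.1). Hence (E) follows from
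$$H(2\delta,T)\le H(\delta,(I-Q_\tau)T)+\operatorname{rank}(Q_\tau)\log(1+2R/\delta).$$

Suppose that the condition fails. Along a subsequence there are then projections $P$ of rank $k$, with $k/n$ bounded away from 0 and $\mathbb E\|P\xi\|^2\to0$. Let $\mu$ be the uniform law on the unit sphere of the range of $P$. We use the standard bound for caps,
$$\mu\{t:\langle t,y\rangle\ge a\|y\|\}\le e^{-ka^2/2},\qquad y\ne0,\ a>0.$$
With $F$ and $\Delta$ as above, put $a^2=2\log(2|F|)/k$, so that $a\to0$. Let $\mathscr G$ consist of $g_0=0$ and all $t$ on this sphere with $\langle t,y\rangle\le a\|y\|$ for every $y\in F$. Off the subsequence, let $\mathscr G=\{0\}$. Then
$$h_{\mathscr G}(\varepsilon)\le\|P\xi\|+\Delta+a(\|\zeta\|+\Delta)\to0$$
in probability, so $\hat g$ is consistent.

On the other hand, $\mu(\mathscr G)\ge\frac12$. A ball of radius $\frac12$ that contains a point $t_0$ of the sphere meets the sphere within the cap $\{\langle t,t_0\rangle\ge\frac12\}$, so it has measure at most $e^{-k/8}$. Thus $H(\frac12,T(1))\ge k/8-\log2$, and (E) fails. □

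**COROLLARY 3.1.** *Under* (1.1), *the following are equivalent.*

(a) *Condition* (E) *implies consistency in every model.*

(b) *The errors are nearly sub-Gaussian.*

(c) *In every model, consistency is equivalent to thinness of $(\Gamma\wedge I)T(R)$ for all $R$, where $\Gamma=\mathbb E\varepsilon\varepsilon^\top$.*

PROOF. Lemmas 2.1 and 3.1 show that (a) implies (b). Under (b), $\zeta=0$ gives a splitting, and (c) is Theorem 3.1(i). Finally, (c) implies (a) because $\Gamma\wedge I$ is a contraction. □

In particular, if the eigenvalues of $\Gamma$ are bounded away from zero, *sufficiency of* (E) *in every model implies its necessity in every model*. Among nearly sub-Gaussian errors, consistency depends on the error law only through its covariance matrix.

REMARK 3.1. Suppose that $\mathscr G$ is convex, or merely star-shaped about $g_0$. Then $h_{T(R)}\le(R/r)h_{T(r)}$ for $r\le R$. Applying (2.2) at radius $r$, and letting first $n\to\infty$ and then $r\to0$, we see that consistency at one $\sigma>0$ implies consistency at all. For these classes Theorem 3.1(i) is therefore a criterion at a single noise level. For general classes it is not, by Example 2.1 of van de Geer and Wegkamp (1996).

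REMARK 3.2. Condition (3.2) is an orthogonality condition. It cannot be replaced by a bound on the size of the class, as the two models constructed in parts (ii) and (iii) show.

## 4. The case of stationary errors

Let $(\varepsilon_i)_{i\in\mathbb Z}$ be strictly stationary, with mean 0 and variance 1. Ergodicity is not assumed. For $q\in\mathbb N$, let $\varepsilon_i^q$ be $\varepsilon_i$ clipped to $[-q,q]$ and rounded down to a multiple of $2^{-q}$. Define
$$\mathscr F_i^q=\sigma(\varepsilon_j^q:j\le i),\qquad\mathscr T^q=\bigcap_i\mathscr F_i^q,\qquad\Pi=\sigma\Big(\bigcup_q\mathscr T^q\Big).$$
The $\mathscr T^q$ are shift invariant and increase with $q$. Their limit $\Pi$ is the Pinsker σ-field: it contains what can be learned from the remote past at finite precision. Put
$$\zeta_i=\mathbb E(\varepsilon_i\mid\Pi),\qquad\xi_i=\varepsilon_i-\zeta_i .$$
We shall see that $(\xi_i)$ has an even spectral density $f$, normalized by
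$$\mathbb E\xi_j\xi_l=\frac1{2\pi}\int_{-\pi}^\pi e^{\mathrm i(j-l)\omega}f(\omega)\,d\omega .$$
Let $\Omega=\{f>0\}$, and let $B$ be the $n\times n$ band-pass filter
$$B_{jl}=\frac1{2\pi}\int_\Omega e^{\mathrm i(j-l)\omega}\,d\omega .$$

**THEOREM 4.1.** *For stationary errors the following hold.*

(i) *In any model, $\hat g$ is consistent if and only if, for every $R$, the set $B\,T(R)$ is thin and $h_{T(R)}(\zeta)\to0$ in probability.*

(ii) *Condition* (E) *is sufficient in every model if and only if $\mathbb E(\varepsilon_0\mid\Pi)=0$. It then implies almost sure consistency.*

(iii) *Condition* (E) *is necessary in every model if and only if $f>0$ almost everywhere.*

Part (ii) has a counterpart in ergodic theory. There, orthogonality to the Pinsker factor characterizes the sequences that are uncorrelated with all zero-entropy sequences [Kanigowski, Kułaga-Przymus, Lemańczyk and de la Rue (2023)].

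PROOF. *The part $\xi$ is nearly sub-Gaussian.* Let
$$W_i=\varepsilon_i^q-\mathbb E(\varepsilon_i^q\mid\mathscr F_{i-k}^q).$$
By backward and forward martingale convergence, $\mathbb E(\xi_0-W_0)^2\to0$ as first $k\to\infty$ and then $q\to\infty$. On each residue class modulo $k$, the $W_i$ are martingale differences with conditional range of length at most $2q$. Hoeffding's lemma, and Hölder's inequality over the $k$ classes, show that $(W_1,\dots,W_n)$ is $q\sqrt k$-sub-Gaussian.

The covariances of $(W_i)$ vanish from lag $k$ on, so its spectral measure is absolutely continuous. The spectral measure of $(\xi_i)$ therefore gives a Lebesgue null set mass at most $\mathbb E(\xi_0-W_0)^2$. This proves that $f$ exists.

*The part $\zeta$ is compressible.* Approximate $\zeta_0$ in $L^2$ by a $\mathscr T^q$-measurable variable $u_0$ with finitely many values, and let $u=(u_1,\dots,u_n)$ consist of its shifts. We recall why the Shannon entropy $\operatorname{Ent}(u)$ is $o(n)$ [Rokhlin and Sinai (1961)]. Put $a=(\varepsilon_1^q,\dots,\varepsilon_n^q)$. Since $u$ is $\mathscr F_0^q$-measurable,
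$$\operatorname{Ent}(u)\le\big[\operatorname{Ent}(a)-\operatorname{Ent}(a\mid\mathscr F_0^q)\big]+\operatorname{Ent}(u\mid a).$$
After division by $n$, both terms in the bracket tend to the entropy rate of $(\varepsilon_i^q)$. The last term is at most $\sum_{i\le n}\operatorname{Ent}(u_0\mid\varepsilon_{1-i}^q,\dots,\varepsilon_0^q)$, whose summands tend to 0.

Choose $k_n=o(n)$ with $\operatorname{Ent}(u)/k_n\to0$. By Markov's inequality, with probability tending to 1, $u$ takes a value of probability at least $e^{-k_n}$. There are at most $e^{k_n}$ such values. Letting the approximation of $\zeta_0$ improve slowly with $n$ shows that $\zeta$ is compressible. Thus $\varepsilon=\zeta+\xi$ is a splitting.

*Part* (i). For a projection $Q$, the function
$$\kappa(\omega)=n^{-1}\sum_{j,l}Q_{jl}e^{\mathrm i(j-l)\omega}$$
takes values in $[0,1]$, and
$$\frac{\operatorname{tr}(Q\Sigma)}n=\frac1{2\pi}\int\kappa f\,d\omega,\qquad\frac{\operatorname{tr}(QB)}n=\frac1{2\pi}\int_\Omega\kappa\,d\omega .$$
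The finite measures $f\,d\omega$ and $1_\Omega\,d\omega$ are equivalent. Hence either normalized trace is small when the other is, uniformly in $n$ and $Q$. Since $0\le B\le I$, Lemma 3.2 shows that $(\Sigma\wedge I)T(R)$ is thin exactly when $BT(R)$ is thin. Apply Theorem 3.1(i).

*Part* (ii). The equivalence is Theorem 3.1(ii). Suppose that $\zeta=0$ and (E) holds, and use (3.3) with $S=T(R)$ and the stationary $W$ above. For $b>0$, the probabilities
$$\mathbb P\{h_F(W)>b\}\le|F|\exp\{-nb^2/(2q^2kR^2)\}$$
are summable in $n$. By the ergodic theorem, $\|\varepsilon\|$ and $\|\varepsilon-W\|$ converge almost surely. The Borel–Cantelli and Fatou lemmas give
$$\mathbb E\limsup_n h_{T(R)}(\varepsilon)\le\delta+R\{\mathbb E(\varepsilon_0-W_0)^2\}^{1/2}.$$
The right side can be made arbitrarily small. Almost sure consistency now follows from (2.1) and $\|\hat t\|\le2\sigma\|\varepsilon\|$.

*Part* (iii). If $f>0$ almost everywhere, then $B=I$ and part (i) applies. Otherwise $s=\operatorname{tr}(I-B)/n$ is a positive constant. Let $P$ be the spectral projection of $I-B$ for $(s/2,1]$. It has rank at least $sn/2$, and $P\le(2/s)(I-B)$. The Fejér means $f_n$ of $f$ converge to $f$ in $L^1$, so
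$$\frac{\operatorname{tr}(P\Sigma)}n\le\frac2s\cdot\frac1{2\pi}\int_{\Omega^c}f_n\,d\omega\to0 .$$
Apply Theorem 3.1(iii). □

**COROLLARY 4.1.** *Suppose that $\mathbb E(\varepsilon_0\mid\varepsilon_j,\ j\le-k)\to0$ in $L^2$ as $k\to\infty$, at any speed. Then in every model* (E), *consistency and almost sure consistency are equivalent.*

PROOF. The σ-field $\Pi$ is contained in each conditioning σ-field, so $\zeta=0$. The best linear predictor of $\varepsilon_0$ from $(\varepsilon_j)_{j\le-k}$ also tends to 0, so the process is not linearly deterministic. Kolmogorov's formula for the prediction variance gives $\int\log f>-\infty$. Hence $f>0$ almost everywhere. □

Among stationary errors, the corollary covers all strongly mixing sequences, all martingale differences, and all causal functions of an i.i.d. sequence, including those with long memory. For i.i.d. errors it gives the theorem of van de Geer and Wegkamp without the condition on atoms and without negative $\sigma$.

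EXAMPLE 4.1. Let $\varepsilon_i=G((\eta_{i+j})_{j\in\mathbb Z})$, with $G$ measurable and the $\eta_j$ i.i.d. These errors are mean square limits of bounded, centered, finitely dependent sequences. They are therefore nearly sub-Gaussian, and $\zeta=0$. Consistency holds exactly when the class, filtered to the frequencies present in the errors, has local entropy $o(n)$. If $\Omega$ does not have full measure, $\varepsilon_0$ is perfectly predictable from the unrounded remote past. The rounding in the definition of $\Pi$ is thus essential.

EXAMPLE 4.2. Let $\varepsilon_i=\sqrt2\cos2\pi(U+iV+i^2\theta)$, with $U,V$ independent and uniform on $[0,1]$ and $\theta$ irrational. This is a bounded, stationary, uncorrelated sequence. Its set of sample paths has entropy $O(\log n)$, so it is compressible. By Theorem 3.1 with $\xi=0$, condition (E) is neither sufficient nor necessary.

## 5. Rates of convergence

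In this section $n$ is fixed and $\sigma$ may have either sign. Let $\Gamma=\mathbb E\varepsilon\varepsilon^\top$, and assume that for some $L\ge1$,
$$\mathbb Ee^{u\cdot\varepsilon}\le\exp(L^2u^\top\Gamma u/2)\quad\text{for all }u. \tag{5.1}$$
The dependence is otherwise arbitrary. Define
$$J(R)=\sqrt n\,\mathbb Eh_{T(R)}(\Gamma^{1/2}\gamma).$$
By (1.2), $J(R)$ equals $\sup_\delta\delta\,H(\delta,\Gamma^{1/2}T(R))^{1/2}$ up to a logarithmic factor.

Let $\phi$ be a positive function on $(0,\infty)$ such that $\phi(R)/R$ is nonincreasing and $\phi(R)/R^\alpha$ is nondecreasing, for some $\alpha\in(0,1]$. For $\sigma\neq0$, let $\delta_\sigma$ be the positive solution of
$$\sqrt n\,\delta^2=|\sigma|\phi(\delta).$$
For $\phi(R)=R^\alpha$ we get $\delta_\sigma=(|\sigma|/\sqrt n)^{1/(2-\alpha)}$. This covers every power rate faster than $n^{-1/4}$, up to the parametric rate.

**THEOREM 5.1.** *Assume* (5.1). *There is a constant $K$, depending only on $L$ and $\alpha$, such that the following hold for every $(\mathscr G,g_0)$.*

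(i) *If $J\le\phi$, then $\mathbb E\|\hat g-g_0\|^2\le K\delta_\sigma^2$ for all $\sigma\ne0$.*

(ii) *If $\mathbb E\|\hat g-g_0\|^2\le\delta_\sigma^2$ for all $\sigma\ne0$, then $J\le K\log(2n)\,\phi$. For Gaussian errors the logarithm can be omitted.*

Part (i) is the classical argument of van de Geer (1990), included for comparison. The first step of (ii) is a discrete form of the relation between widths and risks integrated over noise levels; see Pathak and Zhivotovskiy (2026a).

PROOF. Write $\varepsilon=\Gamma^{1/2}X$, where $X$ is $L$-sub-Gaussian with covariance $I$. If $\Gamma$ is singular, take $X$ to be independent standard normal on its kernel. By van Handel [(2025), Corollary 1.2], every $L$-sub-Gaussian $X$ can be coupled with $\gamma$ so that
$$X=c_0L\,\mathbb E(\gamma\mid X), \tag{5.2}$$
where $c_0$ is a numerical constant.

Put $S=\Gamma^{1/2}T(R)$, $r=\max_{t\in S}\|t\|$ and $w=\mathbb Eh_S(\gamma)=J(R)/\sqrt n$. Then $h_{T(R)}(\pm\varepsilon)=h_S(\pm X)$. Since $0\in S$, we have $r\le\sqrt{2\pi n}\,w$.

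*First part.* The function $h_S$ is $(r/\sqrt n)$-Lipschitz for $|\cdot|$. Jensen's inequality in (5.2) and Gaussian concentration give $\mathbb Eh_S(\pm X)^4\le cL^4w^4$. Let $R_j=2^j\delta_\sigma$. By (2.1) and Markov's inequality, for $j\ge1$,
$$\mathbb P\{R_{j-1}<\|\hat t\|\le R_j\}\le cL^4\Big(\frac{|\sigma|\phi(R_j)}{\sqrt nR_j^2}\Big)^4\le cL^42^{-4j}.$$
Multiply by $R_j^2$ and sum over $j$.

*Second part.* For $s>0$, let $\hat t_s$ be the estimation error at noise level $s$, and put
$$\Phi(s)=\sup_{t\in\mathscr G-g_0}\{2\langle\varepsilon,t\rangle-\|t\|^2/s\}.$$
The supremum is attained at $\hat t_s$, so $\Phi(s)-\Phi(s/2)\le\|\hat t_s\|^2/s$. Also $0\le\Phi(s)\le s\|\varepsilon\|^2$. The assumptions on $\phi$ give $\delta_s\le(s/\sigma)^{1/(2-\alpha)}\delta_\sigma$ for $s\le\sigma$. Telescoping over $s=2^{-j}\sigma$, we obtain
$$\mathbb E\Phi(\sigma)\le\frac{\delta_\sigma^2}{\sigma}\sum_{j\ge0}2^{-j\alpha/(2-\alpha)}.$$

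Given $R$, choose $\sigma>0$ with $\delta_\sigma=R$. Then $2h_{T(R)}(\varepsilon)\le\Phi(\sigma)+R^2/\sigma$ and $R^2/\sigma=\phi(R)/\sqrt n$. Negative noise levels give the same bounds for $-\varepsilon$. Hence
$$\max_\pm\mathbb Eh_S(\pm X)\le K_\alpha\phi(R)/\sqrt n, \tag{5.3}$$
where $K_\alpha$ depends only on $\alpha$. For Gaussian errors this is the assertion.

In general, (5.2) implies $\mathbb EX\gamma^\top=(c_0L)^{-1}I$. By (2.6) and (5.3),
$$\frac w{c_0L}\le2dK_\alpha\frac{\phi(R)}{\sqrt n}+2d\,2^{-d}\sqrt{2\pi n}\,w .$$
For a suitable $d\le c\log(2Ln)$, the last term is at most $w/(2c_0L)$. It can then be absorbed into the left side, which proves (ii). □

REMARK 5.1. Part (ii) uses (5.1) only to find a coupling for which $\mathbb EX\gamma^\top$ is a positive multiple of $I$. For i.i.d. errors, the coordinatewise quantile coupling has this property. Thus (ii) also holds for i.i.d. errors with only a finite variance, with $K$ depending on their law.

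REMARK 5.2. Some logarithm is needed. Take Rademacher errors, $g_0=0$, and the class of vectors with at most one nonzero coordinate. Then $\|\hat g\|^2=\sigma^2/n$, so (ii) applies with $\phi(R)=R$, whereas $J(R)\sim R\sqrt{2\log n}$. We do not know whether $\log(2n)$ can be replaced by its square root.

The last example shows that entropy cannot characterize power rates slower than $n^{-1/4}$ in the same way, even for convex classes.

EXAMPLE 5.1. Take Rademacher errors, $g_0=0$ and $\frac12<b<1$. Put $\tau=\sigma/\sqrt n$ and $D=\prod_{i=2}^n[-i^{-b},i^{-b}]$, and let
$$\mathscr G_1=\sqrt n\,([0,1]\times D),\qquad\mathscr G_2=\sqrt n\,\{(u,(1+u)v):u\in[0,1],\ v\in D\}.$$
Both classes are convex and $\mathscr G_1\subset\mathscr G_2\subset2\mathscr G_1$. Their local entropies therefore agree up to a factor 2 in $\delta$. Over $\mathscr G_1$, for every $\sigma$,
$$\|\hat g\|^2\le\sum_i\min(\tau^2,i^{-2b})\le K_b|\tau|^{2-1/b}.$$
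Over $\mathscr G_2$, the fitted $u$ minimizes
$$(u-\tau\varepsilon_1)^2+\sum_{i\ge2}\big(|\tau|-(1+u)i^{-b}\big)_+^2 .$$
Take $\tau=12n^{b-1}$. Using only the indices $i\ge n/2$, we find that half the derivative in $u$ is at most $1+\tau-3$, which is negative for large $n$. Hence $u=1$ and $\|\hat g\|\ge1$. At the same noise level, the error over $\mathscr G_1$ tends to 0 as a power of $n$.
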